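# Minimax Level Set Estimation Below the Pixel Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimax theory for level sets with smooth boundaries relies on irregularly scattered samples. The reason is that a regular grid of $n$ points in $[0,1]^d$ cannot locate a flat, axis-parallel boundary to better than the pixel width $n^{-1/d}$. This paper studies what a grid achieves when that alignment is excluded. A grid in random position attains the random-design minimax excess risk, without logarithmic factors, in every dimension, for every smoothness $\alpha>1$ and every margin exponent. For curved boundaries, a random shift of less than one pixel in each coordinate suffices. On a fixed grid, two arithmetic obstructions replace the pixel width: $n^{-\alpha/(2d)}$ and $n^{-2/d}$. Together with the noise, they determine the minimax Hausdorff rate for curved boundaries for all $\alpha>2$ when $d\ge14$, and for $2<\alpha\le 4d/(d+1)$ in every dimension. The main tool is an equidistribution theorem for lattice points near small patches of a general curved hypersurface, with optimal patch width and thickness. These gains are lost when point samples are replaced by pixel averages.

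## I. Level Set Estimation on a Grid

The task in level set estimation is to recover $S^*=\{x\in[0,1]^d: f(x)\ge\gamma\}$ from $n$ noisy values of $f$. Suppose that $\partial S^*$ has $\alpha$ derivatives and that $|f-\gamma|$ grows like the $(\kappa-1)$th power of the distance to $\partial S^*$. With independent random sample locations, the boundary can be located to an average accuracy of

$$h_n=n^{-1/(2\kappa-1+\rho)},\qquad \rho=(d-1)/\alpha,$$

and the minimax excess risk has order $h_n^\kappa$ [2]–[5].

Terrain models, sensor arrays and images, however, sample on a grid, and $h_n$ can be far smaller than a pixel. A boundary lying between two grid hyperplanes can move by a pixel without affecting the data. The grid analysis of Willett and Nowak [1, Sec. V-A] accordingly has an error term of order $n^{-1/d}$ for point samples.

This paper shows that the pixel width is not the true resolution of a grid. Specifically:

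- a randomly shifted and rotated grid attains $h_n^\kappa$ for all $d\ge2$, $\alpha>1$ and $\kappa\ge1$;
- for curved boundaries, a random shift alone does so;
- on a fixed grid with $d\ge14$, the minimax Hausdorff risk for curved boundaries has order
$$\max\Big\{(\log n/n)^{1/(2\kappa-1+\rho)},\ n^{-\min(\alpha,4)/(2d)}\Big\},$$
so the resolution limit improves from the pixel width to its square as $\alpha$ goes from 2 to 4, and then stops improving;
- pixel averages never give accuracy better than the pixel width over these classes.

### A. Paper structure

Section II defines the model. Section III states the counting results and builds two estimators from them. Section IV derives the minimax rates, and Section V treats pixel averages. Section VI lists what remains open. The longer proofs are collected in Section VII.

### B. Relationship to existing work

The pixel-width lower bound, and the use of random designs to avoid it, appear in [2]. The closest statistical work is that of Hall and Raimondo. They studied a line thrown at random onto a planar grid [6], and showed that local linear approximations to twice differentiable planar curves come within logarithmic factors of the optimal $L_1$ rate [7]. Bárány and Matoušek [8] studied convex hulls of randomly placed lattices. To our knowledge, the rates below are new for higher smoothness, general dimension and general margin.

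The counting arguments borrow from lattice point theory. Parseval's identity over shifts goes back to Kendall [9], and the spherical average used for rotations is of the kind studied in [10]. The scale $n^{-2/(d+1)}$ is Hlawka's [11]; see Guo [12] for improvements of his count over a whole convex body. The scale $n^{-2/d}$ was reached for ellipsoids in [13], [14], and up to $n^\epsilon$ for certain paraboloids in [15].

Estimation needs counts in every small patch of the boundary, which a count over the whole body does not supply. For integral quadratic forms, Sardari [16] obtained the optimal patch exponent. Theorem 3 is an analogue for surfaces with no arithmetic structure. Its proof adapts the multiplicative inequality of Bentkus and Götze [13] to thin slabs. The slabs are found with characteristic classes, as in earlier work on zero subspaces of odd forms [17].

## II. Problem Formulation

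Write $s=d-1\ge1$, $n=m^d$ with $m$ a large integer, and $e(z)=e^{2\pi iz}$. The notation $a\preceq b$ means $a\le Cb$, where $C$ depends only on the fixed parameters of the problem. We write $a\asymp b$ if $a\preceq b\preceq a$. The volume of a set $B$ is $|B|$.

### A. Sampling

Let $\Lambda=m^{-1}\Theta(\mathbb Z^d+\zeta)$, $\mathcal X=\Lambda\cap[0,1]^d$ and $P_n(B)=\#(B\cap\mathcal X)/n$. The grid is:

- *fixed* if $\Theta$ is the identity and $\zeta$ is deterministic;
- *shifted* if $\Theta$ is the identity and $\zeta$ is uniform on $[0,1)^d$;
- *shifted and rotated* if $\zeta$ is uniform and $\Theta$ is an independent uniform rotation.

The estimator knows the grid. Given the grid, it observes independent $Y_x\in[-A,A]$ with means $f(x)$, for $x\in\mathcal X$.

### B. Function classes

For $\alpha>1$, let $C^\alpha$ be the Hölder class with derivatives up to order $\lceil\alpha\rceil-1$. Let $\mathcal S^\alpha$ consist of the nonempty sets $\{G\ge0\}\subset[c_0,1-c_0]^d$, where $G:\mathbb R^d\to\mathbb R$ satisfies

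$$\|G\|_{C^\alpha}\le c_1,\qquad |G|+|\nabla G|\ge c_0 .$$

When $\alpha>2$, call such a set *curved* if, at each boundary point, the principal curvatures have one sign and modulus at least $c_0$.

Put $\delta(x)=\operatorname{dist}(x,\partial S^*)$. For $\kappa\ge1$, let $\mathcal F$ consist of the functions $f$ with $S^*\in\mathcal S^\alpha$ and

$$c_2\,\delta(x)^{\kappa-1}\le|f(x)-\gamma|\le c_3\,\delta(x)^{\kappa-1}.$$

Let $\mathcal F_{\rm curv}$ be the subclass with curved $S^*$. The function $f$ itself need not be smooth. For the lower bounds, we assume that $c_0$ is small, $c_1$ is large, $c_2<c_3$, and $|\gamma|+c_3d^{(\kappa-1)/2}<A$.

### C. Error metrics

We use the Hausdorff distance $d_H(S,S^*)$ and the excess risk of [1],

$$\mathcal E(S)=\frac1A\int_{S\triangle S^*}|f(x)-\gamma|\,dx .$$

The corresponding minimax expected losses are denoted $\mathcal M_H$ and $\mathcal M_{\mathcal E}$. Expectations include the position of the grid when it is random. Finally, put $\bar h_n=(\log n/n)^{1/(2\kappa-1+\rho)}$.

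## III. Estimation via Tiles

### A. Counting grid points in tiles

A *tile* of width $\ell$ and thickness $r$ is a set that, after permuting coordinates, has the form

$$T=\{(u,y)\in\mathbb R^s\times\mathbb R:\ |u-u_0|\le\ell,\ \ 0\le y-g(u)\le r\}.$$

Here $u_0\in[0,1]^s$, $g$ is a polynomial of degree less than $\alpha$ with bounded coefficients, and $\ell,r$ are below a small constant. The *slope* of $T$ is $\nabla g(u_0)$. The tile is *curved* if the eigenvalues of $\nabla^2g(u_0)$ have one sign and are bounded away from zero. Put $N=nr\ell^s\asymp n|T|$.

Selberg's functions [18] are continuous functions $\phi^-\le 1_{[0,1]}\le\phi^+$ that decay like $y^{-2}$. They satisfy $\int\phi^\pm=1\pm\frac12$ and have Fourier transforms supported in $[-2,2]$. Let $\omega^-,\omega^+$ be nonzero, nonnegative smooth functions supported in $B(0,2)\subset\mathbb R^s$, lying below and above the indicator of the unit ball. Define

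$$\psi^\pm(u,y)=\omega^\pm\Big(\frac{u-u_0}{\ell}\Big)\phi^\pm\Big(\frac{y-g(u)}r\Big),\qquad 
\operatorname{err}(T)=\sum_\pm\bigg|\frac{\sum_{x\in\Lambda}\psi^\pm(x)}{n\int\psi^\pm}-1\bigg| .$$

Since $\psi^-\le1_T\le\psi^+$, a tile inside the cube satisfies

$$(1-\operatorname{err}(T))\,|T|\preceq P_n(T)\preceq(1+\operatorname{err}(T))\,|T|. \tag{1}$$

The first lemma controls typical tiles.

**Lemma 1** *Let $\ell\ge m^{-1+c}$ for a fixed $c>0$.*

*(a) On the shifted and rotated grid, $\mathbb E\operatorname{err}(T)^2\preceq1/N$.*

*(b) Let $\mathcal T$ be a family of curved tiles of width $\ell$ and thickness $r$, such that any ball of radius $\ell$ contains the slopes of $O(1)$ members. On the shifted grid and the fixed grid, respectively,*

$$\ell^s\sum_{T\in\mathcal T}\mathbb E\operatorname{err}(T)^2\preceq\frac1N,\qquad\quad 
\ell^s\sum_{T\in\mathcal T}\operatorname{err}(T)\preceq\frac1N+\frac1{nr^{(d+1)/2}} .$$

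The next two results hold for every curved tile on the fixed grid.

**Lemma 2** *There is a constant $K$ such that $P_n(T)\succeq|T|$ for every curved tile in the cube with $\ell\ge Km^{-1/2}$ and $r\ge Kn^{-2/(d+1)}$.*

**Theorem 3** *Let $d\ge14$. Every curved tile with $\ell\ge m^{-1/2}$ and $r\ge2m^{-2}$ satisfies*

$$\operatorname{err}(T)\preceq\frac1{m\ell^2}+\frac1{m^2r}.$$

Both scales in Theorem 3 are optimal. A thin tile of slope zero and width $cm^{-1/2}$ fits between two grid hyperplanes. When $\zeta=0$, the function $y-|u|^2$ takes only values in $m^{-2}\mathbb Z$ on the grid, so there are empty tiles of thickness $m^{-2}/2$.

### B. Two estimators

Two smooth sets that differ at a point must differ on a whole tile.

**Lemma 4** *There are constants $r_1,c>0$ with the following property. For $S^*\in\mathcal S^\alpha$ and $r\le r_1$, there is a family $\mathcal T_r$ of $O(r^{-\rho})$ tiles in the cube, of a common width $\asymp r^{1/\alpha}$ and thickness $\asymp r$, that covers $\{\delta\le r\}$. For all $S\in\mathcal S^\alpha$ and $x\in S\triangle S^*$:*

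*(a) if $r/2\le\delta(x)\le r$, then some $T\in\mathcal T_r$ lies in $B(x,r^{1/\alpha})\cap\{\delta\ge cr\}$ and in one of $S\setminus S^*$, $S^*\setminus S$;*

*(b) if $\delta(x)>r_1$, then one of these two sets contains a ball of radius $c$ on which $\delta\ge c$.*

*If $S^*$ is curved, then $\mathcal T_r$ is a family of the kind in Lemma 1(b).*

For $h>0$, choose a finite $\mathcal N_h\subset\mathcal S^\alpha$ such that each $S^*$ has some $S_0\in\mathcal N_h$ with $S_0\triangle S^*\subset\{\delta\le h\}$. The boundaries are covered by boundedly many $C^\alpha$ graphs, so the usual entropy bound for Hölder balls gives $\log\#\mathcal N_h\preceq h^{-\rho}$ (see [19]). Let $\widehat S_h$ minimize over $\mathcal N_h$ the empirical risk of [1],

$$\widehat{\mathcal R}_n(S)=\frac1n\sum_{x\in\mathcal X}\frac{\gamma-Y_x}{2A}\big[1_{\{x\in S\}}-1_{\{x\notin S\}}\big].$$

Let $\operatorname{bad}(r)$ be the number of $T\in\mathcal T_r$ with $\operatorname{err}(T)>1/2$.

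**Lemma 5** *For $h_n\le h\le r_1$, on any of the three grids,*

$$\mathbb E\,\mathcal E(\widehat S_h)\preceq h^\kappa+h^{\kappa-1}\mathbb EP_n(\delta\le h)+\sum_r r^{\kappa+\rho}\,\mathbb E\operatorname{bad}(r),$$

*where $r$ runs over the numbers $2^{-i}r_1\ge h$, $i\ge0$.*

For Hausdorff loss we use simultaneous local tests, in the spirit of [20]. For a tile or ball $T$, put $Z(T)=\sum_{x\in T\cap\mathcal X}(Y_x-\gamma)$ and $z(T)=C\sqrt{nP_n(T)\log n}$, with $C$ large. Call $S$ *compatible* if $Z(T)\ge-z(T)$ whenever $T\subset S$, and $Z(T)\le z(T)$ whenever $T\cap S=\emptyset$. Let $\widetilde S$ be a compatible member of $\mathcal S^\alpha$, or a fixed member if none exists.

**Lemma 6** *On the fixed grid, suppose that $P_n(T)\succeq|T|$ for all $T\in\mathcal T_r$ and all $r\in[h,r_1]$. Then $\mathbb E\,d_H(\widetilde S,S^*)\preceq\max(h,\bar h_n)$.*

## IV. Performance Analysis

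The upper bounds are derived here. The lower bounds are proved in Section VII.

### A. Grids in random position

**Theorem 7** *Let $d\ge2$ and $\kappa\ge1$. Then $\mathcal M_{\mathcal E}\asymp h_n^\kappa$ in both of the following cases:*

*(a) the class is $\mathcal F$ with $\alpha>1$, and the grid is shifted and rotated;*

*(b) the class is $\mathcal F_{\rm curv}$ with $\alpha>2$, and the grid is shifted.*

**Proof of the upper bounds** Take $h=h_n$ in Lemma 5. The tiles have width $\succeq h_n^{1/\alpha}\ge m^{-d/(\alpha+d-1)}$, so Lemma 1 applies. Chebyshev's inequality gives $\mathbb E\operatorname{bad}(r)\preceq r^{-\rho}/(nr^{1+\rho})$. The sum in Lemma 5 is therefore

$$\preceq n^{-1}\sum_r r^{\kappa-1-\rho}\preceq n^{-1}h^{-\rho}=h^{2\kappa-1}\le h^\kappa .$$

Finally, $\mathbb EP_n(\delta\le h)=|\{\delta\le h\}|\preceq h$. ■

By Markov's inequality, each fixed scene is thus recovered at the random-design rate from most positions of the grid.

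### B. The fixed grid

**Theorem 8** *Consider the fixed grid and the class $\mathcal F_{\rm curv}$, with $\alpha>2$ and $\kappa\ge1$. For every $d\ge2$,*

$$\mathcal M_H\succeq\max\{\bar h_n,\ n^{-\alpha/(2d)},\ n^{-2/d}\},\qquad 
\mathcal M_{\mathcal E}\succeq\max\{h_n,\ n^{-2/d}\}^\kappa .$$

*(a) If $d\ge14$, the first bound is sharp for all $\alpha>2$, and the second is sharp for all $\alpha\ge4$.*

*(b) For every $d\ge2$, both reverse inequalities hold with $n^{-2/d}$ replaced by $n^{-2/(d+1)}$.*

**Proof of the upper bounds** For Hausdorff loss, apply Lemma 6 with $K$ large. In case (a), take $h=K\max(m^{-\alpha/2},m^{-2})$ and use Theorem 3 with (1). In case (b), take $h=K\max(m^{-\alpha/2},n^{-2/(d+1)})$ and use Lemma 2.

For the excess risk in (a), take $h=\max(h_n,Km^{-2})$. Since $\alpha\ge4$, Theorem 3 gives $\operatorname{bad}(r)=0$ for $r\ge h$. Covering by $\mathcal T_h$ and using (1) gives $P_n(\delta\le h)\preceq h$. Now apply Lemma 5.

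For the excess risk in (b), take $h=\max(h_n,n^{-2/(d+1)})$. Since $1+\rho<(d+1)/2$, Lemma 1(b) and (1) give

$$P_n(\delta\le h)\preceq h,\qquad \operatorname{bad}(r)\preceq r^{-\rho}/(nr^{(d+1)/2}).$$

The sum in Lemma 5 is then $\preceq n^{-1}\sum_r r^{\kappa-(d+1)/2}$. This is $\preceq h^\kappa$ if $\kappa<(d+1)/2$. Otherwise it is $\preceq\log n/n\preceq h_n^\kappa$. ■

Part (b) gives the exact Hausdorff rate in every dimension when $\alpha\le4d/(d+1)$. For planar edges ($d=2$, $\kappa=1$), that rate is $n^{-\alpha/4}$ for $2<\alpha\le8/3$. Part (b) also gives both rates exactly whenever $2\kappa-1+\rho\ge(d+1)/2$.

When $2\kappa-1+\rho<d/2$, Theorems 7 and 8 show that a sub-pixel random shift improves the minimax excess risk by a power of $n$.

## V. Integration Sampling

In the other grid model of [1], the cube is divided into $n$ pixels, and each observation has mean equal to the average of $f$ over one pixel.

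**Theorem 9** *Under integration sampling, $\mathcal M_H\succeq n^{-1/d}$ and $\mathcal M_{\mathcal E}\succeq n^{-\kappa/d}$ over $\mathcal F_{\rm curv}$, for every $\alpha>2$, even without noise.*

The analysis in [1] favors integration sampling. For smooth curved edges, Theorems 8 and 9 reverse that comparison.

## VI. Conclusions

A regular grid in random position has the same minimax excess risk, up to constants, as a random design. On a fixed grid, the resolution for curved boundaries is limited by caps that fit between grid hyperplanes and by quadrics that avoid the grid. In dimension at least 14, these are the only obstructions under Hausdorff loss.

The fixed-grid theory is not complete. Outside the ranges identified above, a gap remains between $n^{-2/d}$ and $n^{-2/(d+1)}$. This affects $d\le13$, and also the excess risk for $2<\alpha<4$. The threshold 14 comes from the method. No claim of computational efficiency is made for the two estimators.

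## VII. Proofs of Lemmas and Theorems

### A. Fourier estimates

Fix one sign and drop the superscript $\pm$. For $k=(\nu,j)\in\mathbb R^s\times\mathbb R$, put

$$I(k)=\ell^{-s}\int\omega\Big(\frac{u-u_0}\ell\Big)e\big(-m(\nu\cdot u+jg(u))\big)\,du,\qquad J=\frac2{mr}.$$

Poisson summation gives

$$\frac{\sum_{x\in\Lambda}\psi(x)}{n\int\psi}-1=\sum_{k\in\mathbb Z^d\setminus0}\Psi(\Theta k)\,e(k\cdot\zeta),\qquad 
\Psi(k)=\frac{\widehat\phi(mrj)\,I(k)}{\int\phi\,\int\omega}. \tag{2}$$

In particular, $|\Psi(k)|\preceq|I(k)|\,1_{\{|j|\le J\}}$.

Let $\xi=\nu+j\nabla g(u_0)$, and let $M$ be an arbitrarily large fixed number. After the substitution $u=u_0+\ell p$, integration by parts gives

$$|I(k)|\preceq(m\ell|\xi|)^{-M}\qquad\text{if }|\xi|\ge C|j|\ell. \tag{3}$$

For curved tiles, stationary phase [21, Ch. VIII] also gives $|I(k)|\preceq(1+|j|m\ell^2)^{-s/2}$, uniformly in $\nu$. With $\eta_j=|j|\ell+(m\ell)^{-1}$, the two bounds combine to

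$$|I(k)|\preceq(m\ell\eta_j)^{-s/2}(1+|\xi|/\eta_j)^{-M}. \tag{4}$$

**Proof of Lemma 1** (a) By Parseval's identity, the mean square of (2) is $\sum_{k\ne0}\int|\Psi(|k|\theta)|^2d\theta$, where $d\theta$ is the uniform probability on the sphere.

Let $\chi$ be a smooth cutoff to a small fixed neighborhood of the two unit normals to the graph of $g$ at $u_0$. Where $\chi\ne1$, we have $|\xi|\succeq|k|$. By (3), these directions contribute $O((m\ell)^{-M})=O(1/n)$.

On the support of $\chi$ we have $|j|\succeq|k|$, so only $|k|\preceq J$ contributes. Write $I(k)=\widehat\mu(mk)$, where $\mu$ is the image of $\omega(p)\,dp$ on the graph. Chords of the support of $\mu$ are nearly orthogonal to the normal, so the Fourier transform of $\chi\,d\theta$ decays rapidly along them. Hence

$$\int\chi(\theta)\,|\widehat\mu(m|k|\theta)|^2d\theta\preceq\iint(1+m|k||x-x'|)^{-M}d\mu(x)\,d\mu(x')\preceq(m\ell|k|)^{-s}.$$

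The sum over $0<|k|\preceq J$ is $\preceq J(m\ell)^{-s}\asymp1/N$.

(b) The terms with $j=0$ contribute $O(1/n)$ by (3). Let $j\ne0$ be an integer. The right side of (4) changes by a bounded factor when the slope moves by $\ell$. So $\ell^s\sum_T$ can be replaced by an integral over slopes $b$ in a bounded set, and

$$\int\sum_{\nu\in\mathbb Z^s}(1+|\nu+jb|/\eta_j)^{-M}db\preceq\eta_j^s .$$

On the shifted grid, Parseval's identity now gives $\sum_{0<|j|\le J}(m\ell)^{-s}\preceq1/N$. On the fixed grid, the triangle inequality gives

$$\sum_{0<|j|\le J}\Big(\frac{\eta_j}{m\ell}\Big)^{s/2}\preceq J(m\ell)^{-s}+J^{1+s/2}m^{-s/2}\preceq\frac1N+\frac1{nr^{(d+1)/2}}.\qquad■$$

**Proof of Lemma 2** Let $b=\nabla g(u_0)$ and $\|k\|=\max(|j|,|\nu+jb|/\ell)$. Let $Q_0$ be the least $Q$ for which the integer vectors with $\|k\|\le Q$ span $\mathbb R^d$. Those with $\|k\|<Q_0$ lie in a hyperplane $\Pi$.

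A convex body whose lattice points affinely span $\mathbb R^d$ has volume at least $1/d!$ and contains at most $d!\,\mathrm{vol}+d$ lattice points [22]. Therefore

$$\#\{k\in\mathbb Z^d:\|k\|\le Q\}\preceq Q^d\ell^s\qquad(Q\ge Q_0). \tag{5}$$

As $u_1$ ranges over $B(u_0,\ell/2)$, the vector $p=(\nabla g(u_1)-b)/\ell$ covers a ball of constant radius. In the coordinates $((\nu+jb)/\ell,j)$, choose $u_1$ so that $(-p,1)$ makes an angle $\succeq1$ with $\Pi$. Then, for some $c\in(0,1/2)$, every $k\in\Pi$ satisfies

$$|\nu+j\nabla g(u_1)|\ge c\,\ell\,\|k\|. \tag{6}$$

Let $T'\subset T$ be the tile with the same $g$ and $r$, center $u_1$, and width $\epsilon\ell$, where $\epsilon$ is a small constant. We bound (2) for $T'$.

By (3), the frequencies satisfying (6) contribute $\preceq\sum_{k\ne0}(m\ell^2\|k\|)^{-M}\preceq(m\ell^2)^{-M}$. Every other frequency has $\|k\|\ge Q_0$ and $|j|\succeq\|k\|$. By (4) and (5), these contribute

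$$\preceq\sum_{\text{dyadic }Q\preceq J}Q^d\ell^s(m\ell^2Q)^{-s/2}\preceq\frac1{nr^{(d+1)/2}}.$$

For large $K$ we get $\operatorname{err}(T')\le1/2$, and (1) finishes the proof. ■

### B. Proof of Theorem 3

Three lemmas are needed. The first finds directions in which the cubic Taylor term of the surface is degenerate.

**Lemma 10** *For every symmetric trilinear form $\mathsf C$ on $\mathbb R^{13}$, there are subspaces $U\subset V$ of dimensions 4 and 6 with $\mathsf C(U,U,V)=0$.*

**Proof** We use mod 2 cohomology of the Grassmannian $\mathrm{Gr}_4(\mathbb R^{13})$ [23]. Let $U$ be the tautological bundle, with Stiefel–Whitney classes $w_1,\dots,w_4$ and formal roots $x_1,\dots,x_4$.

The form $\mathsf C$ defines a section of $\mathrm{Sym}^3U^*$. It also defines a map $U^\perp\to\mathrm{Sym}^2U^*$ between bundles of ranks 9 and 10. We need a point where the section vanishes and the kernel of the map has dimension at least 2. Adding a plane in that kernel to $U$ then gives $V$.

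The top class of $\mathrm{Sym}^3U^*$ vanishes on the open set where the section is nonzero. This class is

$$\prod_{i\le j\le k}(x_i+x_j+x_k)=w_4^4\prod_i(w_1+x_i).$$

Let $q=w(\mathrm{Sym}^2U^*)/w(U^\perp)=w(\mathrm{Sym}^2U^*)\,w(U)$. By the Thom–Porteous formula [24], the class $q_3^2+q_2q_4$ vanishes on the open set where the kernel has dimension at most 1. If these two open sets covered the Grassmannian, the product of the two classes would vanish. That product is $w_4^4X$, where

$$X=(q_3^2+q_2q_4)\prod_i(w_1+x_i).$$

The Schur classes $s_\lambda(x_1,\dots,x_4)$ with $\lambda_1\le p-4$ form a basis of $H^*(\mathrm{Gr}_4(\mathbb R^p))$, and the other Schur classes vanish. Multiplication by $w_4^4$ adds $(4,4,4,4)$ to $\lambda$. It therefore suffices to show that $X\ne0$ in

$$H^*(\mathrm{Gr}_4(\mathbb R^9))=\mathbb F_2[w_1,\dots,w_4]/(\bar w_6,\bar w_7,\bar w_8,\bar w_9),\qquad \bar w=w(U)^{-1}.$$

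Set $w_1=0$. Then $w(\mathrm{Sym}^2U^*)=\prod_{i<j}(1+x_i+x_j)=1+w_2^2+w_3^2$. So $q_2=w_2$, $q_3=w_3$, $q_4=w_2^2+w_4$, and

$$X=w_3^2w_4+w_2^3w_4+w_2w_4^2 .$$

The recursion $\bar w_k=w_2\bar w_{k-2}+w_3\bar w_{k-3}+w_4\bar w_{k-4}$ gives

$$\bar w_6=w_2^3+w_3^2,\qquad \bar w_7=w_2^2w_3,\qquad \bar w_8=w_2^4+w_2w_3^2+w_2^2w_4+w_4^2 .$$

In degree 10, the ideal is spanned by $w_2^2\bar w_6$, $w_4\bar w_6$, $w_3\bar w_7$ and $w_2\bar w_8$. Each has an even number of monomials divisible by $w_4$, while $X$ has three. Hence $X\ne0$. ■

For a symmetric form $\mathsf M$ with eigenvalues $\mu_l$, put $D(\mathsf M)=\prod_l(1+|\mu_l|)^{-1/2}$. This quantity changes by a bounded factor under a bounded perturbation, or under congruence by a bounded matrix with bounded inverse. Given a subspace $V\subset\mathbb R^s$, write $x=x_V+x_\perp$ for the orthogonal decomposition. The subspace need not be rational.

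**Lemma 11** *Let $\varrho\ge1$ and $P=\{|x_V|\le\varrho,\ |x_\perp|\le1\}$. Let $b$ be smooth and compactly supported. Suppose that each derivative of $b$ with $p$ directions in $V$, and the others in $V^\perp$, is $O(\varrho^{-p})$. Let $\Phi$ be real, with $\|\nabla^2\Phi\|\preceq\varrho^{-1}$ and $\|\nabla^p\Phi\|\preceq\varrho^{-p}$ for $p\ge3$ on $\operatorname{supp}b+2P$. Then*

$$\Big|\sum_{x\in\mathbb Z^s}b(x)e(\Phi(x))\Big|\preceq\int_{\operatorname{supp}b+P}D\big(\varrho^2\nabla^2\Phi(z)|_V\big)\,dz .$$

**Proof** Average over translates of a smooth bump adapted to $P$. It then suffices to treat $b$ supported in $z+P$, and to prove the bound $|P|\,D(\varrho^2\mathsf M)$, where $\mathsf M=\nabla^2\Phi(z)|_V$.

Move the origin to $z$. The Taylor remainder of order three can be absorbed into the amplitude, as can the quadratic terms involving $x_\perp$. The phase becomes $\frac12\mathsf M(x_V,x_V)+\xi\cdot x$, up to a constant.

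Apply Poisson summation. Since $|\mathsf Mx_V|\preceq1$ on $P$, integrating by parts $2s$ times gains a factor $(1+|\xi-\nu|)^{-2s}$ in the term of frequency $\nu$. The new amplitude is of the same kind, and these factors have bounded sum.

In each remaining integral, fix $x_\perp$ and rescale $x_V$ by $\varrho$. Write the amplitude as $e^{-\pi|x_V|^2}$ times a function whose Fourier transform has bounded $L_1$ norm. For every linear phase, the resulting Gaussian integral has modulus at most $\det(\mathrm{Id}+\varrho^4\mathsf M^2)^{-1/4}\asymp D(\varrho^2\mathsf M)$. ■

**Reduction to one block.** After a translation, we may take $\zeta=0$. Put $L=\sqrt m$ and $F(x)=m^2g(x/m)$. By Poisson summation,

$$\Sigma_j:=\sum_{\nu\in\mathbb Z^s}I(\nu,j)=(m\ell)^{-s}\sum_{x\in\mathbb Z^s}\omega\Big(\frac{x/m-u_0}\ell\Big)e(-jF(x)/m).$$

By (2) and (3), it suffices to bound $\sum_{1\le j\le J}|\Sigma_j|$, where $J\le m$. Let $K_0$ be the constant of Lemma 12 below. From (4),

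$$|\Sigma_j|\preceq(jm\ell^2)^{-s/2}+(j/m)^{s/2},$$

so the terms with $j\le K_0L$ contribute $O(1/(m\ell^2))$.

Split the weight into $O((m\ell/L)^s)$ smooth real pieces $a$. Each piece is supported in a ball $B(z_0,L)$ and satisfies $\|\nabla^pa\|\preceq L^{-p}$. Since $J/m=2/(m^2r)$, the theorem follows from

$$\sum_{K_0L<j\le J}\Big|\sum_{x\in\mathbb Z^s}a(x)\,e(jF(x)/m)\Big|\preceq L^s\,\frac Jm . \tag{7}$$

Replacing $F$ by $-F$ if necessary, we may assume that $\nabla^2F$ is positive definite with eigenvalues $\asymp1$ within distance $O(L)$ of $z_0$. In that region, $\|\nabla^pF\|\preceq L^{4-2p}$ for $p\ge2$.

Put $\mathsf H=\nabla^2F(z_0)$ and $\mathsf C=L^2\nabla^3F(z_0)$. Since $s\ge13$, Lemma 10 provides $U\subset V$ for $\mathsf C$.

Let $\vartheta$ and $\varphi$ be smooth probability densities on the unit balls of $V$ and $V^\perp$. Subscripts denote their mass-preserving dilates. Let $i^*$ be the least integer with $2^{i^*}\ge L$. For $0\le i\le i^*$, define

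$$\Omega_i(x)=\vartheta_L(x_V)\,(\varphi_1*\varphi_2*\varphi_4*\cdots*\varphi_{2^i})(x_\perp),$$

$$\sigma_{i,j}(z)=\sum_{x\in\mathbb Z^s}\Omega_i(x-z)\,a(x)\,e(jF(x)/m).$$

These are averages over slabs of length $L$ and thickness $2^i$. They are bounded, and they vanish unless $|z-z_0|\preceq L$. The integral of $\sigma_{i,j}$ over $z$ is the inner sum in (7).

**Lemma 12** *Let $R=2^i$. Put $\varepsilon_i=R^{-3}\log(2R)$ for $i<i^*$, and $\varepsilon_{i^*}=0$. If $K_0$ is a sufficiently large constant, then for all $z$ and $0\le j,j'\le m$,*

$$|\sigma_{i,j}(z)|\preceq\varepsilon_i+(j/m)^{13/2}\qquad\text{if }j\ge K_0L, \tag{8}$$

$$|\sigma_{i,j}(z)\,\sigma_{i,j'}(z)|\preceq\varepsilon_i+(|j-j'|/m)^{13/2}\qquad\text{if }|j-j'|\ge K_0R. \tag{9}$$

**Proof** Put $b(x)=\Omega_i(x-z)a(x)$, $t=j/m$, $W=j'-j$ and $\tau=W/m$. Then

$$\sigma_{i,j}\overline{\sigma_{i,j'}}=\sum_{v\in\mathbb Z^s}\sum_{x\in\mathbb Z^s}b(x+v)\,b(x)\,e(\Phi_v(x)),$$

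$$\Phi_v(x)=t\,[F(x+v)-F(x)]-\tau F(x).$$

Only vectors with $|v_V|\le2L$ and $|v_\perp|\le4R$ contribute, and there are $O(L^6R^{s-6})$ of them. The amplitude is $(L^6R^{s-6})^{-2}$ times a function that is smooth at scale $L$ along $V$ and at scale $R$ across it.

The phase satisfies the hypotheses of Lemma 11 with $\varrho=\min(L,1/|\tau|)$. Hence the product is bounded, up to a constant, by the average over $v$ of $\sup_xD(\varrho^2\nabla^2\Phi_v(x)|_V)$. If $\varrho\le R$, we may use $\mathbb R^s$ in place of $V$.

*Case 1: $|W|\ge K_0L$.* Here $\varrho=1/|\tau|$ and $\nabla^2\Phi_v=-\tau\nabla^2F+O(1/L)$. For large $K_0$, this form is definite with eigenvalues of modulus $\asymp|\tau|$.

If $\varrho\le R$, which always holds when $i=i^*$, the bound is $|\tau|^{s/2}\le|\tau|^{13/2}$. Otherwise the bound is $\varrho^{-3}\le R^{-3}$. The same argument, applied to the single sum with phase $tF$ and $\varrho=1/t$, proves (8).

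*Case 2: $K_0R\le|W|<K_0L$.* Now $i<i^*$ and $\varrho\asymp L$. Write $\mathsf C(v)=\mathsf C(v,\cdot,\cdot)$. Taylor's formula gives

$$L^2\nabla^2\Phi_v(x)=t\,\mathsf C(v)-W\mathsf H+O(1).$$

Since $\mathsf C$ is bounded, we may replace the average over integer $v$ by an average over real $v$ with $|v_V|\le CL$ and $|v_\perp|\le CR$.

Fix $v_\perp$. For large $K_0$, the form $\mathsf H'=(\mathsf H-t\,\mathsf C(v_\perp)/W)|_V$ is positive definite with eigenvalues $\asymp1$. Let $\mu_1,\dots,\mu_6$ be the eigenvalues of $t\,\mathsf C(v_V)|_V$ relative to $\mathsf H'$. We must average

$$\prod_{l=1}^6(1+|\mu_l-W|)^{-1/2}$$

over $v_V$. The form $\mathsf C(v_V)$ vanishes on the four-dimensional space $U$, so at most two $\mu_l$ have the sign of $W$. Four of the factors therefore have product at most $|W|^{-2}$.

For the other two factors, integrate along rays in $V$, on which the $\mu_l$ scale linearly. For every real $\mu$,

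$$\int_0^1\frac{dy}{1+|y\mu-W|}\preceq\frac{\log(2|W|)}{|W|}.$$

By Cauchy–Schwarz, the whole average is $\preceq|W|^{-3}\log(2|W|)\preceq\varepsilon_i$. ■

**Proof of (7)** Set $\sigma_{i,j}=\sigma_{i^*,j}$ for $i>i^*$. Put $\lambda_i=C_0\,2^{-22i/15}$, with $C_0$ large enough that $|\sigma_{0,j}|\le\lambda_0$.

The function $\sigma_{i+1,j}$ is an average of translates of $\sigma_{i,j}$. By convexity,

$$\int(|\sigma_{i+1,j}|-\lambda_{i+1})_+\le\int(|\sigma_{i,j}|-\lambda_i)_++\lambda_i\,\big|\{|\sigma_{i,j}|>\lambda_{i+1}\}\big| .$$

Sum over $i\ge0$ and then over $j$. The left side of (7) is at most

$$\sum_{i\ge0}\lambda_i\int\#\mathcal J_i(z)\,dz,\qquad \mathcal J_i(z)=\{K_0L<j\le J:\ |\sigma_{i,j}(z)|>\lambda_{i+1}\}.$$

Because $44/15<3$, a large $C_0$ lets us absorb the terms $\varepsilon_i$ in (8) and (9). Put $m_i=m\,2^{-88i/195}$. By (8), every member of $\mathcal J_i(z)$ is $\succeq m_i$. By (9), two members are either within $K_02^i$ of each other or $\succeq m_i$ apart. Hence $\#\mathcal J_i(z)\preceq2^iJ/m_i$, and

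$$\lambda_i\,\#\mathcal J_i(z)\preceq\frac Jm\,2^{i(1+88/195-22/15)}=\frac Jm\,2^{-i/65}.$$

Summing over $i$ and integrating over $|z-z_0|\preceq L$ proves (7), and with it Theorem 3. ■

### C. The estimators

**Proof of Lemma 4** By the implicit function theorem, $\partial S^*$ is covered by boundedly many charts in which it is a graph $y=g^*(u)$ of bounded $C^\alpha$ norm. We may arrange that every boundary point has a neighborhood of fixed size inside one chart.

Fix small constants $\epsilon'\ll\epsilon$. In each chart, take tiles of width $\ell=\epsilon'r^{1/\alpha}$ and thickness $\epsilon'r$, with $u_0$ on a grid of mesh $\ell/\sqrt s$. Let $g$ be the Taylor polynomial of $g^*$ at $u_0$, plus any multiple of $\epsilon'r$ of modulus at most $Cr$. There are $O(r^{-\rho})$ such tiles, and they cover $\{\delta\le r\}$. In the curved case, $\nabla g^*$ is bi-Lipschitz on each chart, which gives the condition on slopes.

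Let $S=\{G\ge0\}$. For (a), we may change the signs of both defining functions, and of $y$, if necessary. We can thus assume that $S^*$ lies below the graph, that $x=(u_1,g^*(u_1)+r')$ with $r'\asymp r$, and that $G(x)\ge0$.

For $|p|\le1$ and $|q|\le3$, put $u=u_1+\epsilon r^{1/\alpha}p$. Taylor's formula gives, uniformly as $r\to0$,

$$G(u,g^*(u)+r'q)=P(p)+\beta q+O(\epsilon^\alpha r)+o(r),$$

where $P$ is a polynomial of degree less than $\alpha$. Let $\Gamma=\sup_{|p|\le1}|P(p)|+|\beta|$. The condition $|G|+|\nabla G|\ge c_0$ implies $\Gamma\succeq r$, with a constant independent of $\epsilon$ once $r\le\epsilon r^{1/\alpha}$. The remainder is thus an arbitrarily small multiple of $\Gamma$.

We claim that there is a constant $c'>0$ with the following property. If $P(0)+\beta\ge-c'\Gamma$, then for some $|p|\le\frac12$ and $q\in[\frac12,2]$,

$$P(p)+\beta q\ge c'\Gamma\qquad\text{or}\qquad P(p)-\beta q\le-c'\Gamma .$$

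Otherwise, compactness gives a nonzero pair $(P,\beta)$ with $P(0)+\beta\ge0$ and $P(p)+\beta q\le0\le P(p)-\beta q$ on this range. The affine function $q\mapsto P(0)+\beta q$ then has an interior maximum at $q=1$. So $\beta=0$, and then $P=0$, a contradiction.

Since $G(x)\ge0$, the claim applies. The polynomial $P(p)+\beta q$ has gradient $O(\Gamma)$. Hence, on a box of constant size in $(p,q)$, either $G>0$ and $q\ge\frac14$, or $G<0$ and $q\le-\frac14$. For small $\epsilon'$, the image of this box contains a tile of $\mathcal T_r$. This proves (a).

For (b), again take $G(x)\ge0$. Either $G(x)\ge c_0/2$ or $|\nabla G(x)|\ge c_0/2$. In both cases, $G>0$ on a ball of constant radius inside $B(x,r_1/2)$. ■

**Proof of Lemma 5** Condition on the grid, and let $\mathcal E_n$ be $\mathcal E$ with $dx$ replaced by $dP_n$. Put $Z=h^{\kappa-1}P_n(\delta\le h)$. The approximant $S_0\in\mathcal N_h$ satisfies $\mathcal E_n(S_0)\preceq Z$, and every $S$ satisfies

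$$P_n(S\triangle S_0)\preceq h^{1-\kappa}\,(Z+\mathcal E_n(S)).$$

The difference $\widehat{\mathcal R}_n(S)-\widehat{\mathcal R}_n(S_0)$ has mean $\mathcal E_n(S)-\mathcal E_n(S_0)$. It is a sum of $nP_n(S\triangle S_0)$ independent terms, each with range at most $2/n$. If $\mathcal E_n(S)\ge CZ+th^\kappa$, Hoeffding's inequality bounds the probability that this difference is nonpositive by

$$\exp(-cnh^{\kappa-1}\mathcal E_n(S))\le\exp(-c\,t\,h^{-\rho}).$$

A union bound over $\mathcal N_h$ and integration in $t$ give $\mathbb E\,\mathcal E_n(\widehat S_h)\preceq\mathbb EZ+h^\kappa$. It remains to prove that, for all $S\in\mathcal S^\alpha$,

$$\mathcal E(S)\preceq\mathcal E_n(S)+h^\kappa+\sum_r r^{\kappa+\rho}\operatorname{bad}(r).$$

If some point of $S\triangle S^*$ has $\delta>r_1$, then Lemma 4(b) gives $\mathcal E_n(S)\succeq1$, and we are done. Points with $\delta\le h$ contribute $O(h^\kappa)$ to $\mathcal E(S)$.

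To every other $x\in S\triangle S^*$, assign the scale $r=2^{-i}r_1$ with $r/2<\delta(x)\le r$, and the ball $B(x,r^{1/\alpha})$. Select disjoint balls greedily, in order of decreasing radius. Each such $x$ lies in the triple of a selected ball whose scale is at least its own.

Within a tripled ball of scale $r$, the set $\{\delta\le r\}$ has volume $O(r^{1+\rho})$. It therefore contributes $O(r^{\kappa+\rho})$ to $\mathcal E(S)$. The selected ball contains a tile given by Lemma 4(a). By (1), that tile either contributes $\succeq r^{\kappa+\rho}$ to $\mathcal E_n(S)$ or is counted in $\operatorname{bad}(r)$. These tiles are disjoint, so the inequality follows. ■

**Proof of Lemma 6** Tiles and balls are defined by boundedly many polynomial inequalities of bounded degree. They therefore form a VC class and have $n^{O(1)}$ traces on $\mathcal X$. By Hoeffding's inequality, with probability at least $1-1/n$, all of them satisfy $|Z(T)-\mathbb EZ(T)|\le z(T)$. On this event $S^*$ is compatible, and hence so is $\widetilde S$.

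Let $x\in\widetilde S\triangle S^*$ have $r=\delta(x)\in[h,r_1]$, and take $T$ from Lemma 4(a). Compatibility gives $r^{\kappa-1}nP_n(T)\preceq z(T)$. Since $P_n(T)\succeq r^{1+\rho}$, this implies $r\preceq\bar h_n$. The same argument with Lemma 4(b) rules out $\delta(x)>r_1$.

Thus $\widetilde S\triangle S^*\subset\{\delta\le r'\}$ with $r'\asymp\max(h,\bar h_n)$. Every point of $S^*$ is within $O(r')$ of a point of $S^*$ with $\delta>r'$. Hence $d_H(\widetilde S,S^*)\preceq r'$. The exceptional event adds $O(1/n)$ to the expectation. ■

### D. Lower bounds

All the lower bounds use one construction. Take $x_0$ near the center of the cube and $R_0$ near $1/4$. Put $b(x)=R_0-|x-x_0|$, and let $\theta$ be the direction of $x-x_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac12,\frac12]$, and supported in $(-1,1)$.

Fix a small constant $\epsilon$. For small $r$, let $\pi$ be a function on the sphere with $0\le\pi\le\epsilon r$ and $\|\pi\|_{C^\alpha}\preceq\epsilon$. With the convention $\operatorname{sgn}0=1$, define

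$$b_\pi=b+\pi(\theta)\,\chi(b/r),\qquad f_\pi=\gamma+\frac{c_2+c_3}2\operatorname{sgn}(b_\pi)\,|b_\pi|^{\kappa-1}.$$

The level set of $f_\pi$ is $S_\pi=\{|x-x_0|\le R_0+\pi(\theta)\}$, and $|b_\pi|=(1+O(\epsilon))\operatorname{dist}(\cdot,\partial S_\pi)$. So $f_\pi\in\mathcal F$, and $f_\pi\in\mathcal F_{\rm curv}$ if $\alpha>2$.

We have $|f_\pi-f_0|\preceq r^{\kappa-1}$, and the two functions agree outside the *zone* $\{|b|<r,\ \pi(\theta)\ne0\}$. A *bump* is a smooth $\pi$ of height $\epsilon r$ supported in a cap of radius $r^{1/\alpha}$. Observations take the values $\pm A$.

**Proof of the lower bounds in Theorems 7 and 8**

*Noise.* By averaging over $x_0$, we can choose it so that $\mathbb EP_n(|b|<r)\preceq r$. Place $\asymp r^{-\rho}$ disjoint bumps. At least half of them have zones containing $O(nr^{1+\rho})$ grid points in expectation, and we keep only those.

Two hypotheses that differ in one bump have Kullback–Leibler divergence $O(nr^{2\kappa-1+\rho})$. On a region of volume $\succeq r^{1+\rho}$ inside that bump's zone, their functions lie on opposite sides of $\gamma$, at distance $\succeq r^{\kappa-1}$ from it. Assouad's lemma [25, Ch. 2], with $r=ch_n$ and $c$ small, gives $\mathcal M_{\mathcal E}\succeq h_n^\kappa$.

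The hypotheses with a single bump are $\succeq r$ apart in Hausdorff distance. For $r=c\bar h_n$, the logarithm of their number is $\succeq\log n$. Fano's lemma [25, Ch. 2] then gives $\mathcal M_H\succeq\bar h_n$.

*Empty shells.* On the fixed grid, let $x_0$ be a grid point and choose $m^2R_0^2\in\mathbb Z+\frac12$. Since $m^2|x-x_0|^2$ is an integer on the grid, $|b|\ge cm^{-2}$ there. Take $r=cm^{-2}$ and $\pi\equiv\epsilon r$. Then $f_0$ and $f_\pi$ produce the same data distribution.

Their level sets are $\epsilon r$ apart. Moreover, the two excess risks of any set add up to at least

$$\frac1A\int_{S_\pi\setminus S_0}\min(|f_0-\gamma|,|f_\pi-\gamma|)\,dx\succeq r^\kappa .$$

This gives the terms involving $n^{-2/d}$.

*Empty caps.* Put the top of the ball midway between two horizontal grid hyperplanes. Place one bump there, with $r^{1/\alpha}=cm^{-1/2}$. Heights in its zone differ from that of the top by $O(r^{2/\alpha}+r)$, which is less than $1/(2m)$ for small $c$. The zone therefore contains no grid point, and $\mathcal M_H\succeq r\asymp n^{-\alpha/(2d)}$. ■

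**Proof of Theorem 9** Take $r=1/m$ and $\pi\equiv\epsilon r$. Uniformly over pixels $Q$ and over $m$,

$$\int_Q|f_\pi-\gamma|\succeq r^{\kappa-1}|Q|,\qquad \int_Q|f_\pi-f_0|\le o(1)\,r^{\kappa-1}|Q|\quad\text{as }\epsilon\to0 .$$

On each pixel, add $t_Q|f_\pi-\gamma|$ to $f_\pi$, where the constant $t_Q$ is chosen to make the pixel average equal that of $f_0$. For a small fixed $\epsilon$, all the $|t_Q|$ are small. The modified function then still has level set $S_\pi$, and it belongs to $\mathcal F_{\rm curv}$ because $c_2<c_3$. It cannot be distinguished from $f_0$, so the two-point argument used for empty shells completes the proof. ■
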